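# Secret Time-Sharing Between a Covert and a Non-Covert User

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a discrete memoryless multiple-access channel with a binary-input covert user and a non-covert user, under the usual conditions for the square-root law, when the secret key is also given to the non-covert user. The warden sees the non-covert message and codeword, so the key can serve to coordinate but not to jam. We prove single-letter inner and outer bounds on the region of message and key rates. They coincide if the receiver can read off the part of the non-covert symbol that affects the covert user. Otherwise the inner bound can be loose. In both cases, as the key rate $k$ grows, the covert capacity tends to that of a user who knows the non-covert codeword. Whenever this limit exceeds what public time-sharing achieves, the gap has exact order $1/k$, so no finite key rate is enough. We also obtain the capacity region with output feedback to both users, provided that the warden's output does not determine the receiver's when the covert user is silent.

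## I. Introduction

A transmitter that must go unnoticed by a warden can typically deliver only of the order of $\sqrt n$ nats in $n$ channel uses [3]. For discrete memoryless channels the constant was found in [4], [5], and [4] showed that a finite square-root key rate attains it. Bounhar, Sarkiss and Wigger [1], [2] placed such a user on a multiple-access channel (MAC), next to a non-covert user whose message the warden knows. Some non-covert symbols give better cover than others, but the covert user cannot tell when they are sent. The optimal remedy in their model is coded time-sharing between public phases of linear length, which costs the non-covert user rate.

In this paper we ask what is gained if the time-sharing sequence is secret. The model already contains a key, and we hand it to the non-covert user as well. On an ordinary MAC with an average error criterion this achieves nothing, because the key can be frozen to its best value. To ensure that any gain comes from coordination, we also show the warden the entire non-covert codeword.

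The key can now select of the order of $\sqrt n$ positions, in which the non-covert user arranges to send favourable symbols. This costs no rate, but the codeword then leaks part of the key. The covert user signals most efficiently when it is active in only a small fraction of the selected positions, whereas the leak grows with their number. Under the channel conditions of [1], we prove the following about this tradeoff.

- Theorem 1 gives single-letter inner and outer bounds. They determine the region at all key rates for channels with a *readable state*, for instance when the receiver's output reveals the non-covert symbol. On some other channels, repetition coding beats the inner bound (Proposition 1).
- Theorem 2 needs no readability. A long key is worth exactly as much as telling the covert user the non-covert message. Unless public time-sharing already attains this limit, it is approached at speed $\Theta(1/k)$. The gain over [1], [2] can be an arbitrarily large factor.
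- Corollary 1 gives the feedback capacity region whenever the feedback contains randomness unknown to the warden.

Besides [1], [2], the closest work is [6], where a single transmitter knows both messages. Its covert rate has the form of our limit, which we reach with separate transmitters that exchange nothing. State information at the transmitter [7] and uninformed or coordinated jammers [8], [9] can break the square-root law, but there the warden does not observe the interfering sequence. Selecting positions with a key goes back to [3]. Our scheme combines this idea with resolvability [4] and the likelihood encoder [10], [11]. The converse for the $1/k$ law adapts Maurey's sampling argument [12] to turn secret time-sharing into public time-sharing.

*Notation:* We write $\mathbb H$, $\mathbb I$, $\mathbb D$ and $\mathbb V$ for entropy, mutual information, divergence and total variation distance. Logarithms are natural. The letter $c$ denotes positive constants that do not depend on $n$ and may change from line to line.

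## II. Problem Setup

The channel $W_{YZ|X_1X_2}$ is memoryless, with $\mathcal X_1=\{0,1\}$ and finite $\mathcal X_2,\mathcal Y,\mathcal Z$. The messages $W_1,W_2$ and the key $S$ are independent and uniform on sets of sizes $M_1,M_2,K$. User 1 sends $0^n$ under $\mathcal H=0$ and $\varphi_1(W_1,S)$ under $\mathcal H=1$. Under both hypotheses, User 2 sends
$$X_2^n=\varphi_2(W_2,S).$$
The encoders are deterministic and public. The receiver knows $\mathcal H$ and $S$, and observes $Y^n$. Let $P_{e0}$ be its probability of error on $W_2$ under $\mathcal H=0$, and $P_{e1}$ its probability of error on $(W_1,W_2)$ under $\mathcal H=1$.

The warden observes $(W_2,X_2^n,Z^n)$, and covertness is measured by
$$\delta_{n,w_2}\triangleq\mathbb D\big(P_{X_2^nZ^n|W_2=w_2,\mathcal H=1}\,\big\|\,P_{X_2^nZ^n|W_2=w_2,\mathcal H=0}\big).\tag{1}$$
If $\varphi_2$ ignores the key, this is the divergence used in [1]. By data processing, our schemes are also covert against a warden who sees only $(W_2,Z^n)$.

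Fix a budget $\delta_n\to0$, and set
$$N\triangleq\sqrt{n\delta_n},\qquad \alpha\triangleq N/n.$$
As in the scheme of [1], we assume $N/\log n\to\infty$.

**Definition 1.** A nonnegative triple $(r_1,r_2,k)$ is achievable if there are codes with $P_{e0},P_{e1}\to0$, with $\max_{w_2}\delta_{n,w_2}\le\delta_n$ for large $n$, and with
$$\liminf\frac{\log M_1}{N}\ge r_1,\qquad \liminf\frac{\log M_2}{n}\ge r_2,\qquad \limsup\frac{\log K}{N}\le k .$$

The set $\mathcal R$ of achievable triples is closed, by a diagonal argument. We normalize by the budget, whereas [1] normalizes by the average divergence incurred. Our converses use only the average of (1) over $w_2$.

## III. Main Results and Examples

For $V\in\{Y,Z\}$, $\theta\in[0,1]$ and $x\in\mathcal X_2$, let
$$W_V^{\theta,x}\triangleq(1-\theta)W_{V|X_1X_2}(\cdot|0,x)+\theta W_{V|X_1X_2}(\cdot|1,x).$$
Throughout, we impose the conditions of [1]:
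$$W_V^{1,x}\ll W_V^{0,x}\quad\text{and}\quad W_V^{1,x}\ne W_V^{0,x}\qquad\text{for all }V,x.\tag{2}$$
Define
$$d_V(\theta,x)\triangleq\mathbb D(W_V^{\theta,x}\|W_V^{0,x}),\qquad D_V(x)\triangleq d_V(1,x),$$
$$\chi_V(x)\triangleq\sum_v\frac{(W_V^{1,x}(v)-W_V^{0,x}(v))^2}{W_V^{0,x}(v)}.$$
The function $d_V$ is convex in $\theta$, and $\theta D_V-d_V$ is the mutual information produced by a Bernoulli($\theta$) input of User 1. Let $c_2\triangleq\max_{V,x}\chi_V(x)$. Pinsker's inequality, the chi-squared bound on divergence, and a Taylor expansion give, for some $c_1>0$,
$$c_1\theta^2\le d_V(\theta,x)\le c_2\theta^2,\qquad \lim_{\theta\to0}\frac{d_V(\theta,x)}{\theta^2}=\frac{\chi_V(x)}2.\tag{3}$$

### A. Main Results

**Definition 2.** A *design* consists of a pmf $P_{TX_2}$ on a finite alphabet and, for each $t$, a finite set $\mathcal U_t$ of *marks*. Write $P_t\triangleq P_{X_2|T=t}$. Each mark $u\in\mathcal U_t$ has an intensity $\nu_u>0$, an activity $\theta_u\in[0,1]$, and a pmf $Q_u\ll P_t$. Put
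$$\epsilon(t,x)\triangleq\sum_{u\in\mathcal U_t}\nu_u\theta_u\frac{Q_u(x)}{P_t(x)}.$$
The design is *admissible* if $\mathbb E[\epsilon(T,X_2)^2\chi_Z(X_2)]\le2$.

Here $T$ is the public time-sharing variable, and the marks form the secret one. A fraction $\alpha\nu_u$ of phase $t$ carries mark $u$. In these positions User 2's symbols follow $Q_u$, and User 1 sends a one with probability $\theta_u$. For a function $f(\theta,x)$, define
$$\langle f\rangle\triangleq\sum_tP_T(t)\sum_{u\in\mathcal U_t}\nu_u\sum_xQ_u(x)f(\theta_u,x),$$
and set
$$\Gamma\triangleq\langle\theta D_Y-d_Y\rangle,\qquad B\triangleq\sum_tP_T(t)\sum_{u\in\mathcal U_t}\nu_u\,\mathbb D(Q_u\|P_t).$$
The term $B$ is the rate at which the non-covert codeword leaks the key. Define $\tilde B$ in the same way, with $Q_u$ and $P_t$ replaced by their images under the channel $x\mapsto W_Y^{0,x}$.

Let $\mathcal R_{\rm in}$ be the closure of the set of nonnegative triples that satisfy, for some admissible design,
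$$r_2\le\mathbb I(X_2;Y\mid X_1=0,T),\tag{4}$$
$$r_1\le\Gamma,\tag{5}$$
$$k\ge B+\max\{\langle d_Z\rangle,\ \langle\theta D_Z\rangle-\Gamma\}.\tag{6}$$
Define $\mathcal R_{\rm out}$ likewise, with $\tilde B$ in place of $B$.

**Definition 3.** The channel has a *readable state* if there is a function $g$ on $\mathcal X_2$ such that:

1. $W_Y^{0,x}$ and $W_Y^{0,x'}$ have disjoint supports whenever $g(x)\ne g(x')$;
2. $d_Y(\cdot,x)$ and $d_Z(\cdot,x)$ depend on $x$ only through $g(x)$.

This holds whenever $Y$ determines $X_2$. It also covers a non-covert user who sends a noisy payload in a visible mode, if only the mode affects User 1.

**Theorem 1.** Under (2), $\mathcal R_{\rm in}\subseteq\mathcal R\subseteq\mathcal R_{\rm out}$. If the channel has a readable state, the three regions coincide.

*Proof:* The scheme is described in Section IV and analyzed in Appendix A. The remaining claims are proved in Section V. ∎

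**Remark 1.** Take one mark per phase, with $Q_u=P_t$ and $\nu_u=\epsilon_t/\theta_u$, and let $\theta_u\to0$. Then $B=0$ and $\langle d_V\rangle\to0$. Choosing $\mathbb E[\epsilon_T^2\chi_Z(X_2)]=2$ recovers the inequalities of [1, Theorem 2].

**Remark 2.** By Carathéodory's theorem, $|\mathcal X_2|+3$ marks per phase suffice to preserve $\epsilon(t,\cdot)$ and that phase's contributions to $\langle d_Y\rangle$, $\langle d_Z\rangle$ and $B$. Six phases then preserve the five averages that enter (4)–(6) and admissibility. The same holds with $\tilde B$.

We turn to large key rates. Let $C_2\triangleq\max_{P_{X_2}}\mathbb I(X_2;Y|X_1=0)$. For $0\le r_2\le C_2$, let $C(r_2,k)$ be the largest $r_1$ with $(r_1,r_2,k)\in\mathcal R$. We compare it with
$$C_{\rm pub}(r_2)\triangleq\max_{\mathbb I(X_2;Y|X_1=0,T)\ge r_2}\sqrt{2\,\mathbb E\!\left[\frac{\mathbb E[D_Y(X_2)|T]^2}{\mathbb E[\chi_Z(X_2)|T]}\right]},$$
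$$C_{\rm cog}(r_2)\triangleq\max_{\mathbb I(X_2;Y|X_1=0)\ge r_2}\sqrt{2\,\mathbb E\!\left[\frac{D_Y(X_2)^2}{\chi_Z(X_2)}\right]}.$$
By Cauchy–Schwarz, whenever $\mathbb I(X_2;Y|X_1=0,T)\ge r$ and $\epsilon_t\ge0$,
$$\mathbb E[\epsilon_TD_Y(X_2)]\le C_{\rm pub}(r)\sqrt{\tfrac12\mathbb E[\epsilon_T^2\chi_Z(X_2)]},\tag{7}$$
and the constant is best possible. Thus $C_{\rm pub}$ is the covert rate of the public time-sharing in [1], [2] with an unlimited key. Three values of $T$ suffice, so by compactness $C_{\rm pub}(r-\sigma)\to C_{\rm pub}(r)$ as $\sigma\downarrow0$. For negative arguments the constraint is void.

**Theorem 2.** Assume (2) and fix $r_2\in[0,C_2]$.

(a) There is $c>0$ such that, for all $k>0$,
$$0\le C_{\rm cog}(r_2)-C(r_2,k)\le c/k.$$
The left inequality remains true if User 1 is told $W_2$ and both users receive output feedback.

(b) If $C_{\rm pub}(r_2)<C_{\rm cog}(r_2)$, there is $c'>0$ such that, for all $k\ge1$,
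$$C_{\rm cog}(r_2)-C(r_2,k)\ge c'/k.$$
Otherwise the gap is zero for all large $k$.

(c) If $r_2>0$ and the ratios $D_Y(x)/\chi_Z(x)$ are distinct, then $C_{\rm pub}(r_2)<C_{\rm cog}(r_2)$.

*Proof:* See Appendix B. ∎

With feedback, the users can generate the key themselves.

**Corollary 1.** Let both encoders observe $Y^{i-1}$ at time $i$, while the warden still observes $(W_2,X_2^n,Z^n)$. Assume (2), and $\mathbb H(Y|Z,X_1=0,X_2=x^*)>0$ for some $x^*$. Then, for every $k\ge0$, the triple $(r_1,r_2,k)$ is achievable if and only if $r_2\le C_2$ and $r_1\le C_{\rm cog}(r_2)$.

*Proof:* See Appendix C. ∎

Readability cannot simply be dropped from Theorem 1.

**Proposition 1.** There are channels satisfying (2) for which $\mathcal R\ne\mathcal R_{\rm in}$.

*Proof:* See Appendix D. ∎

### B. Numerical Examples

**Example 1.** For the channel of [1, Example 1], our definitions give $D_Y\approx(0.0878,0.2745)$ and $\chi_Z\approx(0.1458,0.0646)$. Operating at $r_2=C_2$ forces $P_t(1)\approx0.51$ in every phase. Hence $C_{\rm pub}(C_2)\approx0.80$, whereas $C_{\rm cog}(C_2)\approx1.11$.

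**Example 2.** Let $|\mathcal X_2|=q$, let $Y$ determine $X_2$, and let $\chi_Z$ be constant. Let $D_Y$ equal $D$ for one symbol and $\eta D$ for the others. At $r_2=\log q$,
$$\frac{C_{\rm cog}}{C_{\rm pub}}=\frac{\sqrt{q(1+(q-1)\eta^2)}}{1+(q-1)\eta},$$
which tends to $\sqrt q$ as $\eta\to0$.

## IV. Coding Scheme Achieving the Inner Bound

*Preparations:* Fix an admissible design. Since $\mathcal R$ is closed, we may scale down the intensities and assume
$$\tfrac12\mathbb E[\epsilon(T,X_2)^2\chi_Z(X_2)]=1-3\zeta,\qquad\zeta>0.$$
Fix a sequence $t^n$ whose type is within $1/n$ of $P_T$ and has the same support. Introduce a variable $U$ through
$$P_{UX_2|T}(u,x|t)=\alpha\nu_uQ_u(x),\qquad u\in\mathcal U_t.$$
Place the remaining mass on a blank symbol $U=0$, so that $P_{X_2|T=t}=P_t$. This is possible for large $n$. Given $(T,U,X_2)$, let $X_1$ be Bernoulli($\theta_U$), with $\theta_0=0$. Then
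$$\Pr(X_1=1\mid T=t,X_2=x)=\alpha\,\epsilon(t,x).\tag{8}$$
The product of these laws and the channel along $t^n$ is called the *memoryless law*.

Let $\Lambda_1,\dots,\Lambda_4$ be the sums over the $n$ positions of
$$\log\frac{P(U|X_2,T)}{P(U|T)},\quad \log\frac{W_Z^{\theta_U,X_2}(Z)}{W_Z^{0,X_2}(Z)},\quad \log\frac{W_Z^{X_1,X_2}(Z)}{W_Z^{0,X_2}(Z)},\quad \log\frac{W_Y^{X_1,X_2}(Y)}{W_Y^{\theta_U,X_2}(Y)}.$$
Let $I$ and $\kappa$ be the right-hand sides of (4) and (6). For small $\xi>0$, set
$$M_1=\lceil e^{(\Gamma-2\xi)N}\rceil,\quad M_2=\lceil e^{(I-2\xi)n}\rceil,\quad L=\lceil e^{(B+2\xi)N}\rceil,\quad K=\lceil e^{(\kappa+6\xi)N}\rceil.$$

*Codebook generation:* For each key $s$, draw a sequence $u^n(s)$ from $\prod_iP_{U|T}(\cdot|t_i)$. Given this sequence, draw $M_1$ codewords $x_1^n(w_1,s)$ with independent Bernoulli($\theta_{u_i(s)}$) entries.

For each $w_2$, independently draw a bin of $L$ codewords $x_2^n(w_2,\ell)$ from $\prod_iP_{t_i}$.

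Finally, independently for each $(w_2,s)$, draw an index $\ell(w_2,s)$ with probability proportional to
$$\prod_iP_{U|X_2T}\big(u_i(s)\,\big|\,x_{2,i}(w_2,\ell),t_i\big),$$
or uniformly if all these products vanish. The indices belong to the public code, so the encoders are deterministic.

*Encoding and decoding:* User 2 sends $\varphi_2(W_2,S)=x_2^n(W_2,\ell(W_2,S))$. Under $\mathcal H=1$, User 1 sends $x_1^n(W_1,S)$.

The receiver finds the unique $w_2$ for which $(t^n,\varphi_2(w_2,S),Y^n)$ is strongly typical for $P_{TX_2}(t,x)W_Y^{0,x}(y)$, with a small fixed tolerance. It then knows $u^n(S)$ and $X_2^n$. Under $\mathcal H=1$, it next finds the unique $w_1$ whose codeword gives $\Lambda_4\ge(\Gamma-\xi)N$.

## V. Converse Proof to Theorem 1

**Lemma 1.** Let $b\in[0,1]$ and $X\in\mathcal X_2$ be random variables, depending on $n$, with $\mathbb E[d_Z(b,X)]\le\alpha^2$. Then
$$\mathbb E[b^2]\le\alpha^2/c_1,\qquad \Pr(b>\alpha^{1/4})\le\alpha^{3/2}/c_1,$$
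$$\mathbb E\big[b^2\chi_Z(X)\mathbf 1\{b\le\alpha^{1/4}\}\big]\le(2+o(1))\alpha^2.$$

*Proof:* Use the lower bound in (3), Markov's inequality, and the limit in (3), respectively. ∎

### A. Block Inequalities

Take codes achieving $(r_1,r_2,k)$. Let $G\triangleq(W_2,X_2^n)$, and let $a_i(s)$ be the fraction of messages $w_1$ whose codeword $\varphi_1(w_1,s)$ has a one in position $i$. Let $J$ be an independent uniform position, and put
$$X\triangleq X_{2,J},\qquad a\triangleq a_J(S),\qquad \bar a\triangleq\mathbb E[a|J,G].$$
Let $\tilde Y^n$ be the result of passing $X_2^n$ through an independent copy of the channel $x\mapsto W_Y^{0,x}$, and write $\tilde Y\triangleq\tilde Y_J$.

Put $W_0^n\triangleq\prod_iW_Z^{0,X_{2,i}}$. Since $G$ has the same law under both hypotheses, the average of (1) is $\bar\delta=\mathbb E\,\mathbb D(P_{Z^n|G}\|W_0^n)$, with $Z^n$ generated under $\mathcal H=1$. A divergence from a product law is at least the sum of the marginal divergences. As $\bar\delta\le\delta_n=n\alpha^2$,
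$$\mathbb E[d_Z(\bar a,X)]\le\alpha^2.\tag{9}$$
In particular, $\mathbb E[a]=O(\alpha)$.

Under $\mathcal H=1$, we have $\mathbb I(W_1;Y^n|S,W_2)\le\sum_i\mathbb I(X_{1,i};Y_i|S,W_2)$. Under $\mathcal H=0$, we have $\mathbb I(W_2;Y^n|S)\le\mathbb I(X_2^n;Y^n)$. Fano's inequality therefore gives
$$\log M_1\le n\,\mathbb E[aD_Y(X)-d_Y(a,X)]+o(N),\tag{10}$$
$$\log M_2\le\mathbb I(X_2^n;\tilde Y^n)+o(n).\tag{11}$$
For $V=S$ and for $V=(S,W_1)$,
$$\mathbb H(V)\ge\mathbb I(V;G,Z^n)=\mathbb I(S;G)+\mathbb E\,\mathbb D(P_{Z^n|VG}\|W_0^n)-\bar\delta.$$
Passing to marginals again yields
$$\log K\ge\mathbb I(S;G)+n\,\mathbb E[d_Z(a,X)]-\delta_n,\tag{12}$$
$$\log K+\log M_1\ge\mathbb I(S;G)+n\,\mathbb E[aD_Z(X)]-\delta_n.\tag{13}$$

### B. Construction of a Design

Let $T_0\triangleq(J,\tilde Y^{J-1})$. By the chain rule,
$$\mathbb I(X_2^n;\tilde Y^n)=n\,\mathbb I(X;\tilde Y|T_0),\qquad \mathbb I(S;G)\ge\mathbb I(S;\tilde Y^n)=n\,\mathbb I(S;\tilde Y|T_0).\tag{14}$$
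Set $b\triangleq\mathbb E[a|T_0,X]$. The Markov chain $S-G-\tilde Y^n$ gives $b=\mathbb E[\bar a|T_0,X]$. By (9) and Jensen's inequality, Lemma 1 applies to $b$.

Let $F\triangleq\mathbf 1\{b>\alpha^{1/4}\}$ and $T\triangleq(T_0,F)$. By Lemma 1, $\mathbb H(F)=o(\alpha)$. Replacing $T_0$ by $T$ thus changes each single-letter mutual information in (14) by $o(\alpha)$. Since $F$ is a function of $(T_0,X)$, we still have $\mathbb E[a|T,X]=b$ and the Markov chain $(S,T)-X-\tilde Y$.

Form a design on the law of $(T,X)$. Phases with $F=1$ get no marks. A phase $t$ with $F=0$ and $J=j$ gets one mark for each possible key $s$, with
$$\nu=\frac{\Pr(S=s|T=t)}\alpha,\qquad\theta=a_j(s),\qquad Q=P_{X|T=t,S=s}.$$
By Bayes' rule, $\epsilon(T,X)=(1-F)b/\alpha$. Lemma 1 then gives $\mathbb E[\epsilon^2\chi_Z]\le2+o(1)$ and, for every bounded $f$,
$$\langle f\rangle=\mathbb E[f(a,X)]/\alpha+o(1).$$
Moreover,
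$$\tilde B\le\mathbb I(S;\tilde Y|T)/\alpha\le\mathbb I(S;G)/N+o(1).$$

Up to $o(1)$ terms, (11) now gives (4), and (10) gives (5). Inequality (12) and the difference of (13) and (10) give the two parts of (6), with $\tilde B$. Multiplying the intensities by $1-o(1)$ makes the design admissible. Hence $(r_1,r_2,k)\in\mathcal R_{\rm out}$.

### C. Readable States

In any admissible design, replace $Q_u$ by the pmf $Q_u'$ that gives $g(X_2)$ the same law as $Q_u$ does, and that agrees with $P_t$ conditionally on $g(X_2)$.

By condition 2 of Definition 3, the brackets in (5) and (6) are unchanged, and $\chi_Z$ is a function of $g$. The function $\epsilon$ becomes $\mathbb E[\epsilon|T,g(X_2)]$, so the design stays admissible by Jensen's inequality. Finally, $\mathbb D(Q_u'\|P_t)$ is the divergence between the two laws of $g(X_2)$. By condition 1 and data processing, the new $B$ is at most the old $\tilde B$. Thus $\mathcal R_{\rm out}\subseteq\mathcal R_{\rm in}$. ∎

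## VI. Summary and Discussion

Part of the rate tradeoff found in [1] is the price of making the time-sharing public. A key of square-root length, shared by both users, removes as much of this price as desired, even when the warden sees the non-covert codeword. Whenever there is a price, a remainder of order $1/k$ persists at every finite key rate.

We have not determined the exact region at finite key rates when the state is not readable. The proof of Proposition 1 shows that dependence between neighbouring non-covert symbols can then save key. Our converses also use the warden's access to $X_2^n$, and we do not claim them for a warden who knows only $W_2$.

## References

[1] A. Bounhar, M. Sarkiss, and M. Wigger, "Mixing a covert and a non-covert user," arXiv:2305.06268, 2023.

[2] A. Bounhar, M. Sarkiss, and M. Wigger, "Whispering secrets in a crowd: Leveraging non-covert users for covert communications," arXiv:2408.12962, 2024.

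[3] B. A. Bash, D. Goeckel, and D. Towsley, "Limits of reliable communication with low probability of detection on AWGN channels," *IEEE J. Sel. Areas Commun.*, 2013.

[4] M. R. Bloch, "Covert communication over noisy channels: A resolvability perspective," *IEEE Trans. Inf. Theory*, 2016.

[5] L. Wang, G. W. Wornell, and L. Zheng, "Fundamental limits of communication with low probability of detection," *IEEE Trans. Inf. Theory*, 2016.

[6] K. S. K. Arumugam and M. R. Bloch, "Embedding covert information in broadcast communications," arXiv:1808.09556, 2018.

[7] S.-H. Lee, L. Wang, A. Khisti, and G. W. Wornell, "Covert communication with channel-state information at the transmitter," *IEEE Trans. Inf. Forensics Security*, 2018.

[8] T. V. Sobers, B. A. Bash, S. Guha, D. Towsley, and D. Goeckel, "Covert communication in the presence of an uninformed jammer," *IEEE Trans. Wireless Commun.*, 2017.

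[9] H. ZivariFard, M. R. Bloch, and A. Nosratinia, "Covert communication in the presence of an uninformed, informed, and coordinated jammer," *Proc. IEEE ISIT*, 2022.

[10] P. Cuff, "Distributed channel synthesis," *IEEE Trans. Inf. Theory*, 2013.

[11] E. C. Song, P. Cuff, and H. V. Poor, "The likelihood encoder for lossy compression," *IEEE Trans. Inf. Theory*, 2016.

[12] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, 1980–81.

[13] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed., Cambridge University Press, 2011.

## Appendix A: Analysis of the Coding Scheme

Under the memoryless law, the summands of each $\Lambda_j$ are independent and uniformly bounded, with second moments $O(\alpha)$. Up to $o(N)$, the four means are
$$NB,\qquad N\langle d_Z\rangle,\qquad N\langle\theta D_Z\rangle,\qquad N\Gamma.$$
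By Bernstein's inequality, each sum is within $\xi N$ of its nominal value, except with probability $e^{-cN}$.

We use the soft-covering bound [10, Section VII]: if $A_1,\dots,A_L$ are i.i.d. from $P_A$, then for every real $\lambda$,
$$\mathbb E\,\mathbb V\Big(\frac1L\sum_\ell P_{V|A}(\cdot|A_\ell),P_V\Big)\le\Pr\Big[\log\frac{P_{V|A}(V|A)}{P_V(V)}>\lambda\Big]+\frac12\sqrt{\frac{e^\lambda}L}.$$

Fix $w_2$ and condition on its bin $\mathcal B$. Compare the actual law of $(\ell(w_2,s),u^n(s))$ with the *ideal law*, in which $\ell$ is uniform and $u^n$ is drawn from $x_2^n(w_2,\ell)$ through $P_{U|X_2T}$. The two laws have the same conditional of $\ell$ given $u^n$. Their distance $\tau_{\mathcal B}$ is therefore the distance between their $u^n$-marginals. Soft covering with $\lambda=(B+\xi)N$ gives
$$\mathbb E[\tau_{\mathcal B}]\le e^{-cN}.\tag{15}$$
Averaged over $\mathcal B$, the ideal law produces the memoryless law. Hence, averaged over the code, the transmitted and received sequences under $\mathcal H=1$ are within $e^{-cN}$ of the memoryless law. The same holds under $\mathcal H=0$ with $X_1^n=0^n$.

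### A. Error Probability Analysis

The single-letter law of $(X_2,Y)$ given $T$ has the same support under both hypotheses, and changes by $O(\alpha)$. So the true non-covert codeword is typical with probability tending to one. The other bins are independent of $Y^n$. For a small enough tolerance, one of them contains a typical codeword with probability at most
$$(M_2-1)Le^{-(I-\xi)n}\le Le^{-\xi n}\to0.$$

The true covert codeword passes its test except with probability $e^{-cN}$. For any other covert codeword, $e^{\Lambda_4}$ has mean one given $(u^n(S),X_2^n,Y^n)$. By Markov's inequality, some wrong codeword passes with probability at most $(M_1-1)e^{-(\Gamma-\xi)N}\le e^{-\xi N}$.

### B. Channel Resolvability Analysis

**Lemma 2.** Let $\Omega$ range over an alphabet of size $e^{O(n)}$ and determine $X_2^n$. For a law $R$ of $(\Omega,Z^n)$ supported where $W_0^n>0$, put
$$\Phi(R)\triangleq\mathbb E_R\log\frac{R(Z^n|\Omega)}{W_0^n(Z^n)}.$$
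Any two such laws satisfy $|\Phi(R)-\Phi(R')|\le O(n)\sqrt{\mathbb V(R,R')}$.

*Proof:* Let $\tau=\mathbb V(R,R')$, and write $\Phi=\mathbb H(\Omega)-\mathbb H(\Omega,Z^n)-\mathbb E\log W_0^n(Z^n)$. The last term changes by $O(n)\tau$. By Fano's inequality for a maximal coupling, each entropy changes by at most $O(n)\tau$ plus the binary entropy of $\tau$. The latter is at most $2\sqrt\tau$. ∎

Reveal the index $\ell(w_2,S)$ to the warden. By data processing, $\delta_{n,w_2}\le\Phi(\hat R)$, where $\hat R=\frac1K\sum_sR_s$ and
$$R_s(\ell,z^n)\triangleq\frac{\mathbf 1\{\ell(w_2,s)=\ell\}}{M_1}\sum_{w_1}W^{\otimes n}_{Z|X_1X_2}\big(z^n\big|x_1^n(w_1,s),x_2^n(w_2,\ell)\big).$$
Given $\mathcal B$, the $R_s$ are i.i.d. Their mean $R$ is within $\tau_{\mathcal B}$ of the law $R^*$ of $(\ell,Z^n)$ generated by the ideal law.

Form $R_s'$ by deleting the terms for which $\Lambda_2$ or $\Lambda_3$ exceeds its nominal value by more than $\xi N$. By (15) and Bernstein's inequality, the deleted mass has expectation at most $e^{-cN}$.

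Expand $R_s'(\ell,z^n)^2$ as a sum over pairs of messages. In the diagonal terms, bound one factor using $\Lambda_3$. In the other terms, the two codewords are independent given $(u^n(s),\ell(w_2,s))$. Drop the restriction on $\Lambda_3$, average over both codewords, and bound one factor using $\Lambda_2$. This yields
$$\mathbb E\big[R_s'(\ell,z^n)^2\,\big|\,\mathcal B\big]\le\gamma\,R(\ell,z^n)\,W_0^n(z^n|\ell),$$
where $W_0^n(\cdot|\ell)$ is evaluated at $x_2^n(w_2,\ell)$, and
$$\gamma\triangleq e^{(\langle d_Z\rangle+\xi)N}+\frac{e^{(\langle\theta D_Z\rangle+\xi)N}}{M_1}\le2e^{(\kappa-B+3\xi)N}.$$
By independence over $s$ and Cauchy–Schwarz, the expected $\ell_1$-distance between $\frac1K\sum_sR_s'$ and its conditional mean is at most
$$\sum_{\ell,z^n}\sqrt{\gamma R(\ell,z^n)W_0^n(z^n|\ell)/K}\le\sqrt{\gamma L/K}\le2e^{-\xi N/2}.$$
Altogether, $\mathbb E\,\mathbb V(\hat R,R^*)\le e^{-cN}$.

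Given $\ell$, the law $R^*$ is a product. By (8) and (3),
$$\mathbb E\,\Phi(R^*)=\sum_i\sum_xP_{t_i}(x)\,d_Z(\alpha\epsilon(t_i,x),x)=(1-3\zeta+o(1))\delta_n.$$
Since $N/\log n\to\infty$, we have $ne^{-cN}=o(\delta_n)$. Lemma 2 and Jensen's inequality thus give $\mathbb E[\delta_{n,w_2}]\le(1-3\zeta+o(1))\delta_n$.

### C. Summary of the Analysis

Let $P_e(w_2)$ be the sum of the two error probabilities given $w_2$, and let $e_n\to0$ be a positive bound on its expectation. For large $n$, there is a code for which
$$\frac{\delta_{n,w_2}}{\delta_n}+\frac{P_e(w_2)}{\sqrt{e_n}}$$
averages to at most $1-2\zeta$ over $w_2$. By Markov's inequality, this quantity is at most $1-\zeta$ for a fraction at least $\zeta$ of the messages. Keep only these messages. The rate is unchanged, the errors vanish, and
$$\delta_{n,w_2}\le(1-\zeta)\delta_n\quad\text{for every }w_2.\tag{16}$$
Letting $\xi\to0$ proves $\mathcal R_{\rm in}\subseteq\mathcal R$. ∎

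## Appendix B: Proof of Theorem 2

### A. Achievability in Part (a)

For a pmf $P$ on $\mathcal X_2$, put
$$\Gamma^*\triangleq\sqrt{2\,\mathbb E_P[D_Y^2/\chi_Z]},\qquad\epsilon^*\triangleq\frac{2D_Y}{\Gamma^*\chi_Z},\qquad\mu\triangleq\mathbb E_P[\epsilon^*].$$
Use one phase and one mark, with activity $\theta\in(0,1]$, intensity $\mu/\theta$ and pmf $Q=\epsilon^*P/\mu$. Then $\epsilon=\epsilon^*$, the design is admissible, and $\langle\theta D_Y\rangle=\Gamma^*$. By (3), its covert rate $\Gamma$ and key rate $\kappa$ satisfy
$$\Gamma\ge\Gamma^*-c_2\mu\theta,\qquad\kappa\le\mu\,\mathbb D(Q\|P)/\theta+c_2\mu.\tag{17}$$

Choose $P$ to attain $C_{\rm cog}(r_2)$, and let $c_3\triangleq\mu(\mathbb D(Q\|P)+c_2)$. For $k\ge c_3$, take $\theta=c_3/k$. For smaller $k$, enlarge $c$ and use the design without marks, which achieves $(0,r_2,0)$.

### B. Converse in Part (a)

Allow $X_{1,i}$ to depend on $(W_1,W_2,S,Y^{i-1})$, and $X_{2,i}$ on $(W_2,S,Y^{i-1})$. Work under $\mathcal H=1$, with $J$ and $X$ as in Section V, and let
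$$b_i\triangleq\Pr(X_{1,i}=1|W_2,X_2^i,Z^{i-1}).$$
Expand (1) by the chain rule in the order $X_{2,1},Z_1,X_{2,2},Z_2,\dots$, keep only the $Z$-terms, and average over $w_2$. This gives $\mathbb E[d_Z(b_J,X)]\le\alpha^2$. By Lemma 1 and Cauchy–Schwarz,
$$\frac{\mathbb E[X_{1,J}D_Y(X)]}\alpha=\frac{\mathbb E[b_JD_Y(X)]}\alpha\le\sqrt{2\,\mathbb E\Big[\frac{D_Y(X)^2}{\chi_Z(X)}\Big]}+o(1).$$

The chain rule also gives
$$\mathbb I(W_1;Y^n|S,W_2)\le n\,\mathbb E[X_{1,J}D_Y(X)],\qquad \mathbb I(W_2;Y^n|S)\le n\,\mathbb I(X_{1,J},X;Y_J).$$
We have $\Pr(X_{1,J}=1)=O(\alpha)$. By Fano's inequality and continuity, every limit point of the law of $X$ therefore satisfies $\mathbb I(X_2;Y|X_1=0)\ge r_2$. Hence $r_2\le C_2$ and
$$r_1\le\limsup_n\ \mathbb E[X_{1,J}D_Y(X)]/\alpha\le C_{\rm cog}(r_2).\tag{18}$$

### C. Part (b)

If $C_{\rm pub}(r_2)=C_{\rm cog}(r_2)$, Remark 1 attains this value with a finite key rate. Assume from now on that the inequality is strict.

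Fix $k\ge1$, take codes achieving $r_1=C(r_2,k)$, and let $\Delta\triangleq C_{\rm cog}(r_2)-r_1$. In the notation of Section V, $\mathbb E[aD_Y(X)]=\mathbb E[X_{1,J}D_Y(X)]$. So (3), (10) and (18) imply
$$c_1\mathbb E[a^2]\le\mathbb E[d_Y(a,X)]\le(\Delta+o(1))\alpha.\tag{19}$$

We build a public time-sharing variable from the warden's posterior on the key. Fix $\sigma>0$, and let $m\triangleq\lceil\sigma/(k\alpha)\rceil$. Given $G$, draw $S_1,\dots,S_m$ from $P_{S|G}$, independently of one another and of everything else. Put $T\triangleq(J,S^m)$. Since $\mathbb H(S^m)\le m\log K\le(\sigma+o(1))n$,
$$\mathbb I(X_2^n;\tilde Y^n)\le\mathbb H(S^m)+\mathbb I(X_2^n;\tilde Y^n|S^m)\le n\big(\sigma+o(1)+\mathbb I(X;\tilde Y|T)\big).$$
By (11), $\mathbb I(X;\tilde Y|T)\ge r_2-2\sigma$ for large $n$.

Define the following functions of $T$:
$$\hat a\triangleq\frac1m\sum_{l=1}^ma_J(S_l),\qquad\epsilon_T\triangleq\min\{\hat a/\alpha,\ \alpha^{-1/2}\}.$$
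Given $(J,G)$, the variable $\hat a$ has mean $\bar a$ and variance at most $\mathbb E[a^2|J,G]/m$. By (19),
$$\frac{\mathbb E[(\hat a-\bar a)^2]}{\alpha^2}\le\frac{k\Delta}{c_1\sigma}+o(1).\tag{20}$$

Both $X$ and $\bar a$ are functions of $(J,G)$. On the event $\bar a\le\alpha^{1/4}$ use $\epsilon_T\le\hat a/\alpha$, and on its complement use $\epsilon_T^2\le1/\alpha$. Then (9), Lemma 1 and (20) give
$$\mathbb E[\epsilon_T^2\chi_Z(X)]\le2+\frac{c_2k\Delta}{c_1\sigma}+o(1).$$
They also show that $\mathbb E[(\hat a/\alpha)^2]$ is bounded, so the truncation lowers the mean of $\hat a/\alpha$ by $O(\alpha^{1/2})$. With (10), it follows that
$$\mathbb E[\epsilon_TD_Y(X)]\ge\mathbb E[aD_Y(X)]/\alpha-o(1)\ge r_1-o(1).$$
Inserting these bounds into (7) yields
$$C_{\rm cog}(r_2)-\Delta\le C_{\rm pub}(r_2-2\sigma)\sqrt{1+\frac{c_2k\Delta}{2c_1\sigma}}.\tag{21}$$

Choose $\sigma$, independently of $k$, so that $C_{\rm pub}(r_2-2\sigma)<C_{\rm cog}(r_2)$. Since $\Delta\le k\Delta$, inequality (21) fails whenever $k\Delta$ is below some $c'>0$ that does not depend on $k$.

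### D. Part (c)

Let $P_{TX_2}$ attain $C_{\rm pub}(r_2)$. Its $X_2$-marginal is feasible for $C_{\rm cog}(r_2)$, by concavity of mutual information. By Cauchy–Schwarz,
$$\mathbb E[D_Y|T]^2/\mathbb E[\chi_Z|T]\le\mathbb E[D_Y^2/\chi_Z\,|\,T],$$
with equality only if $D_Y/\chi_Z$ is constant on the support of $P_t$. If the ratios are distinct, $C_{\rm pub}(r_2)=C_{\rm cog}(r_2)$ would therefore make $X_2$ a function of $T$. This contradicts $r_2>0$. ∎

## Appendix C: Proof of Corollary 1

The converse is in Appendix B-B.

For achievability, the users send $(0,x^*)$ in the first $n'=\lceil n^{2/3}\rceil$ positions under both hypotheses. All three legitimate parties then know $Y^{n'}$. We use privacy amplification [13, Chapter 17]: for i.i.d. pairs with $\mathbb H(Y|Z)>0$ and $\log K\le n'\mathbb H(Y|Z)/2$, there is a function $S=f(Y^{n'})$ with $K$ values such that $(S,Z^{n'})$ is within total variation $e^{-cn'}$ of the law in which $S$ is uniform and independent of $Z^{n'}$. As $N=o(n')$, this supplies any finite key rate.

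Run the scheme of Section IV on the remaining positions. Omitting $o(n)$ positions does not affect its analysis. Compared with a perfect key, the error probabilities change by at most $e^{-cn'}$.

Given $w_2$, the variable $\Omega=(Z^{n'},X_2^n)$ has the same law under both hypotheses. Lemma 2, applied to the remaining outputs, shows that (1) changes by $O(n)e^{-cn'}=o(\delta_n)$. The slack in (16) absorbs this change. Letting $\theta\to0$ in (17) completes the proof. ∎

## Appendix D: Proof of Proposition 1

Take a base channel satisfying (2), with $|\mathcal X_2|=2$, in which $Y$ determines $X_2$ and the two ratios $D_Y/\chi_Z$ differ. Below, $D_Y$, $\chi_V$, $C_{\rm pub}$ and $C_{\rm cog}$ refer to this channel. Fix $\rho_2\in(0,\log2)$. By Theorem 2(c), there is $\rho_1$ with
$$C_{\rm pub}(\rho_2)<\rho_1<C_{\rm cog}(\rho_2).$$
Let $W^{(p)}$ be the base channel followed by an erasure of both outputs with probability $1-p$. This multiplies $d_V$, $\chi_V$ and the right-hand side of (4) by $p$. We show that, for some constant $\kappa_0$ and all small $p$, the triple
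$$(\sqrt p\,\rho_1,\ p\rho_2,\ \sqrt p\,\kappa_0)\tag{22}$$
is achievable on $W^{(p)}$ but lies outside its inner bound.

*The triple is achievable.* Choose $P$ with $\mathbb H(P)>\rho_2$ and $2\,\mathbb E_P[D_Y^2/\chi_Z]>\rho_1^2$. Let both users repeat every symbol $m=\lceil\beta/p\rceil$ times, and regard $m$ uses as one channel, which again satisfies (2). As $p\to0$, its divergence, chi-squared distances and non-covert mutual information tend to
$$\beta D_Y,\qquad e^{\beta\chi_V}-1,\qquad(1-e^{-\beta})\mathbb H(P).$$

Fix a small $\beta>0$, and then a small $\theta$. By (17), for all small $p$ this channel supports a covert rate above $\sqrt{mp}\,\rho_1$ and a non-covert rate above $mp\rho_2$, with a key rate bounded uniformly in $p$. Returning to $W^{(p)}$ divides the square-root rates by $\sqrt m$ and the linear rate by $m$. This gives (22).

*The triple is outside the inner bound.* Suppose otherwise along a sequence $p\to0$. Take designs that meet (22) up to factors $1+o(1)$, and multiply their intensities by $\sqrt p$. They become admissible for the base channel, with
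$$\mathbb H(X_2|T)\ge\rho_2-o(1),\qquad\mathbb E[\epsilon D_Y]\ge\rho_1-o(1),\qquad B=O(p).$$
Admissibility bounds $\mathbb E[\epsilon^2]$. Put $\bar\epsilon_T\triangleq\mathbb E[\epsilon|T]$. By Pinsker's inequality and Cauchy–Schwarz,
$$\mathbb E|\epsilon-\bar\epsilon_T|\le\sum_tP_T(t)\sum_{u\in\mathcal U_t}\nu_u\theta_u\|Q_u-P_t\|_1\le\sqrt{2B\,\mathbb E[\epsilon]}\to0.$$
For fixed $h$, the function $\epsilon_T\triangleq\min\{\bar\epsilon_T,h\}$ therefore satisfies
$$\mathbb E[\epsilon_T^2\chi_Z]\le2+o(1),\qquad\mathbb E[\epsilon_TD_Y]\ge\rho_1-O(1/h)-o(1).$$
Apply (7), let $p\to0$, and then let $h\to\infty$. This gives $\rho_1\le C_{\rm pub}(\rho_2)$, a contradiction. ∎
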